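# Higher Risk Aversion Can Delay the Exercise of Multiple American Calls under Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—A more risk-averse holder of a single American option exercises it no later. We determine how far this principle extends to $N$ identical indivisible calls on a non-traded asset, under exponential utility and a finite horizon. With one market regime, it holds for every exercise time. With two regimes, it fails: for any two risk aversions and any $N\ge2$, there is a market in which the less risk-averse holder exercises $N-1$ calls at once while the more risk-averse holder exercises none. Allowing any finite number of regimes, we characterize the numbers of calls that finitely many holders can retain. The only restriction is that if one holder retains none, then so does every more risk-averse holder. The counterexamples use deep in-the-money calls.

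## I. INTRODUCTION

The holder of a grant of employee stock options cannot hedge perfectly, so her exercise policy depends on her risk preferences. For a single exercise, this dependence is well understood. Leung [1, Prop. 13] shows that higher exponential risk aversion leads to earlier exercise in a regime-switching market. Related comparisons appear in [2] and [3] for diffusion models, in [4] for general utility functions, and in [5, Thm. 7.1] for stopping a Markov chain.

A grant, however, consists of many options that can be exercised separately. For one regime, this problem is studied in [2], [6] and [7], through explicit perpetual thresholds and finite-horizon computations. Infinitely divisible grants are treated in [8] and [9]. For several regimes, [1] derives a chain of variational inequalities and computes an ordered family of exercise boundaries for five calls in two regimes. Its comparison of risk aversions is stated for one option only. It is natural to ask whether that comparison, and the description by boundaries, extend to the whole chain.

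In this paper, we answer both questions for standard calls. With one regime, both answers are positive (Theorem 4). Two regimes suffice to reverse the comparison for every exercise except the last (Theorem 6). With three regimes, the reversal can last for almost the whole life of the options, with probability close to one (Theorem 7). With more regimes, the number of calls retained can follow any prescribed positive pattern on a finite set of risk aversions (Theorem 8), and an exercise region can have arbitrarily many components (Corollary 9). The markets are constructed for the given risk aversions and have extreme parameters. We make no claim about calibrated models.

To our knowledge, neither the finite-horizon comparison for multiple exercises nor these counterexamples have appeared before. Among the closest earlier examples, the policy without a single boundary in [4] concerns one exercise and a specially chosen utility function. The counterexamples in [10] concern the order in which different options are exercised. In decision theory, it is known that background risk can upset comparisons of risk aversion [11], and that later choices can change present attitudes to risk in unexpected ways [12]. Our mechanism is of this kind, with the other calls in the grant supplying the later choice.

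Section II sets up the model, and Section III treats one regime. Section IV develops a limit theorem for deep in-the-money calls. Section V applies it to reverse the exercise order, and Section VI gives the characterization.

## II. AMERICAN CALLS WITH MULTIPLE EXERCISES

We use the market of [1]. Let $\xi$ be an irreducible Markov chain on $E=\{1,\dots,m\}$ with generator $(a_{ij})$. The discounted prices of the traded asset $S$ and the non-traded asset $Y$ follow

$$dS_t=\mu(\xi_t)S_t\,dt+\sigma(\xi_t)S_t\,dW_t,\qquad dY_t=\nu(\xi_t)Y_t\,dt+\eta(\xi_t)Y_t\,dB_t,$$

where $dB=\rho(\xi)\,dW+\sqrt{1-\rho(\xi)^2}\,d\tilde W$. The Brownian motions $W,\tilde W$ and the chain are independent, and $\sigma_i,\eta_i>0$, $|\rho_i|<1$. A call with strike $K>0$ and maturity $T<\infty$ has discounted payoff

$$g(t,y)=(y-K_t)^+,\qquad K_t=Ke^{-rt},\quad r\ge0 .$$

We write $g_t=g(t,Y_t)$.

### A. Marginal Prices and Retention

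Let $X^\theta=\int_t^T\theta_s\,dS_s/S_s$ be the gain from a progressively measurable strategy with $\mathbb E\int_t^T\theta_s^2\,ds<\infty$. For risk aversion $\gamma>0$, the indifference price of $n$ calls is defined by

$$e^{-\gamma p^n_\gamma(t,y,i)}=\frac{\inf_{\theta,\tau_1,\dots,\tau_n}\mathbb E_{t,y,i}\,e^{-\gamma(X^\theta+H)}}{\inf_\theta\mathbb E_{t,y,i}\,e^{-\gamma X^\theta}},\qquad H=\sum_{k=1}^n g_{\tau_k},\tag{1}$$

where the stopping times $\tau_k$ take values in $[t,T]$ and may coincide. The marginal price $\Delta^n_\gamma=p^n_\gamma-p^{n-1}_\gamma$ is at least $g$. As in [1, Sec. III], a holder with $n$ calls optimally exercises one at the first time that $\Delta^n_\gamma=g$.

**Definition 1:** The *retention* of a holder of $N$ calls at a state $(t,y,i)$ is

$$R(\gamma)=\max\{1\le n\le N:\ \Delta^n_\gamma(t,y,i)>g(t,y)\},\qquad \max\emptyset=0 .$$

Thus she exercises exactly $N-R(\gamma)$ calls immediately. The single-option comparison of [1] has the following simple extension.

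**Proposition 2:** *If $\gamma_1<\gamma_2$ and $R(\gamma_1)=0$, then $R(\gamma_2)=0$.*

*Proof:* Since $\gamma X^\theta=X^{\gamma\theta}$, the denominator in (1) does not depend on $\gamma$. With $\alpha=\gamma_1/\gamma_2$, Hölder's inequality gives

$$\mathbb E\,e^{-X^{\alpha\theta+(1-\alpha)\theta'}-\gamma_1H}\le\big(\mathbb E\,e^{-X^\theta-\gamma_2H}\big)^\alpha\big(\mathbb E\,e^{-X^{\theta'}}\big)^{1-\alpha}.$$

Hence $Ng\le p^N_{\gamma_2}\le p^N_{\gamma_1}$. Finally, $R(\gamma)=0$ if and only if $p^N_\gamma=Ng$. ∎

**Remark 3:** Suppose that fractions of a call could be exercised. Then $\gamma(p^N_\gamma-Ng)$ would be a nondecreasing function of $z=\gamma N$ alone, and concave by Hölder's inequality. It would increase strictly up to some $z^*\in[0,\infty]$ and be constant afterwards. The retention would be $\min(N,z^*/\gamma)$, which is monotone in $\gamma$. The reversals below are therefore caused by indivisibility, although their size is $N-1$ calls.

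### B. Reduction to Optimal Stopping

Define $w^0=1$ and

$$w^n(t,y,i)=\inf_{\tau_1,\dots,\tau_n}\mathbb E_{t,y,i}\,e^{-\gamma H}=\inf_\tau\mathbb E_{t,y,i}\big\{e^{-\gamma g_\tau}w^{n-1}(\tau,Y_\tau,\xi_\tau)\big\}.\tag{2}$$

We use the following standard facts on optimal stopping and interior parabolic regularity [13], [14]. The function $w^n$ is continuous, it is Lipschitz in $\log y$, and optimal times exist. The process $w^n(s,Y_s,\xi_s)$ is a submartingale. On the set where $w^n<e^{-\gamma g}w^{n-1}$, the function $w^n(\cdot,\cdot,i)$ is $C^{1,2}$ and satisfies

$$w^n_t+\nu_iy\,w^n_y+\tfrac12\eta_i^2y^2w^n_{yy}+\sum_{j\in E}a_{ij}w^n(t,y,j)=0 .\tag{3}$$

Problem (1) reduces to (2) in the two cases that we need.

If $m=1$, then $p^n_\gamma=-\tilde\gamma^{-1}\log w^n$, where $w^n$ is computed with risk aversion $\tilde\gamma=\gamma(1-\rho^2)$ and drift $\nu-\rho\eta\mu/\sigma$. This is the usual logarithmic transformation; see [2] and [1, (25)–(26)].

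If $\mu_i=\rho_i=0$ for all $i$, then $p^n_\gamma=-\gamma^{-1}\log w^n$. To see this, fix exercise times and let $k_s$ be the number of calls left after time $s$. The process

$$Z_s=w^{k_s}(s,Y_s,\xi_s)\exp\Big(-\gamma\sum_{\tau_l\le s}g_{\tau_l}\Big)$$

is a bounded positive submartingale with $Z_t\ge w^n$, $Z_T=e^{-\gamma H}$ and $[Z,W]=0$. It has a multiplicative decomposition $Z=Z_tMA$, where $A\ge1$ is predictable and increasing and $M$ is a local martingale with $M_t=1$ [15, II.8.21]. Since $M$ is bounded and $[M,W]=0$, we have $\mathbb E\{M_TX^\theta\}=0$. Jensen's inequality gives

$$\mathbb E\,e^{-\gamma(X^\theta+H)}\ge w^n\,\mathbb E\{M_Te^{-\gamma X^\theta}\}\ge w^n,$$

so $\theta=0$ is optimal in (1).

## III. THE CASE OF A SINGLE REGIME

**Theorem 4:** *Let $m=1$. Then $\Delta^n_\gamma(t,y)$ is nonincreasing in $\gamma$ and in $n$. For $t<T$, the exercise region $\{y:\Delta^n_\gamma(t,y)=g(t,y)\}$ has the form $\{y\ge y^n_\gamma(t)\}$, with a possibly infinite boundary that is nonincreasing in $\gamma$ and in $n$. In particular, each of the $N$ exercise times is almost surely nonincreasing in $\gamma$.*

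*Proof:* By Section II-B, it suffices to treat $p^n_\gamma=-\gamma^{-1}\log w^n$. We first restrict exercise to a finite grid that contains $T$, and we use the variable $x=\log y$.

Consider a family of continuous functions $\Delta^n_\gamma(x)\ge0$, and put $P^n_\gamma=\gamma\sum_{k\le n}\Delta^k_\gamma$. Call the family *regular at date $t$* if, for all $n$ and all $\gamma<\gamma'$:

- (a) $\Delta^n_\gamma$ is nondecreasing in $x$, and $\Delta^{n+1}_\gamma\le\Delta^n_\gamma$;
- (b) $P^n_\gamma$ is convex;
- (c) $e^{-x}(\Delta^n_\gamma+K_t)$ is nonincreasing in $x$;
- (d) $\Delta^n_{\gamma'}\le\Delta^n_\gamma$;
- (e) $P^n_{\gamma'}-P^n_\gamma$ is nondecreasing in $x$.

At $T$ all marginal prices equal $g$, and this family is regular. We show that regularity passes from a grid date $t'$ to the preceding date $t$.

*Step 1: waiting.* Let $Z$ be the increment of $\log Y$ over $[t,t']$, and let $\varphi$ be its Gaussian density. Put

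$$\tilde P^n_\gamma(x)=-\log\mathbb E\,e^{-P^n_\gamma(x+Z)},\qquad \tilde\Delta^n_\gamma=(\tilde P^n_\gamma-\tilde P^{n-1}_\gamma)/\gamma .$$

Let $Q(n,x,\gamma)$ be the law for $Z$ whose density is proportional to $\varphi(z)e^{-P^n_\gamma(x+z)}$. Write $\mathrm{CE}^Q_\gamma(V)=-\gamma^{-1}\log\mathbb E^Qe^{-\gamma V}$, which is nonincreasing in $\gamma$. Then

$$\tilde\Delta^n_\gamma(x)=\mathrm{CE}_\gamma^{Q(n-1,x,\gamma)}\big(\Delta^n_\gamma(x+Z)\big),\tag{4}$$

$$(\tilde P^n_{\gamma'}-\tilde P^n_\gamma)(x)=\mathrm{CE}_1^{Q(n,x,\gamma)}\big((P^n_{\gamma'}-P^n_\gamma)(x+Z)\big).\tag{5}$$

A monotone likelihood ratio implies stochastic order. This gives three comparisons for the laws $Q(n,x,\gamma)$:

1. $x+Z$ increases stochastically with $x$, because $\varphi$ is log-concave.
2. $Z$ decreases stochastically with $x$, by (b).
3. $Z$ decreases stochastically with $\gamma$, by (e).

We now check that $(\tilde\Delta^n_\gamma)$ is regular at $t$. The first comparison, applied in (4) and (5), gives the first half of (a), and (e). The second half of (a) reads $2P^n_\gamma\ge P^{n-1}_\gamma+P^{n+1}_\gamma$, and it is preserved by the Cauchy–Schwarz inequality. Property (b) is preserved because a convolution of log-concave functions is log-concave [16]. The third comparison, applied in (4), gives (d).

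For (c), let $h>0$, $Q=Q(n-1,x,\gamma)$ and $V=\Delta^n_\gamma(x+Z)+K_{t'}$. The second comparison and (c) at $t'$ yield

$$\tilde\Delta^n_\gamma(x+h)+K_{t'}\le\mathrm{CE}^Q_\gamma(e^hV)=e^h\,\mathrm{CE}^Q_{\gamma e^h}(V)\le e^h\big(\tilde\Delta^n_\gamma(x)+K_{t'}\big).$$

Since $K_t\ge K_{t'}$, property (c) holds at $t$.

*Step 2: exercising.* The values at date $t$ are

$$P^n_\gamma=\max_{0\le k\le n}\{\tilde P^k_\gamma+(n-k)\gamma g\}.$$

By (a), this means that $\Delta^n_\gamma=\max(\tilde\Delta^n_\gamma,g)$. Properties (a)–(d) follow from these two formulas.

For (e), note that by (c) the function

$$(g-\tilde\Delta^l_\gamma)^+=e^x\big(1-e^{-x}(\tilde\Delta^l_\gamma+K_t)\big)^+$$

is nondecreasing for every $l$ and $\gamma$. Hence $k=\#\{l\le n:\tilde\Delta^l_\gamma\ge g\}$ is a nonincreasing step function of $x$. On an interval where $k$ is constant, (a) and (d) give

$$P^n_{\gamma'}-P^n_\gamma=(\tilde P^k_{\gamma'}-\tilde P^k_\gamma)+\gamma'\sum_{l\le k}(g-\tilde\Delta^l_{\gamma'})^++(n-k)(\gamma'-\gamma)g .$$

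Every term is nondecreasing, so (e) follows by continuity.

*Step 3: continuous exercise.* The grid values converge to $w^n$ as the mesh tends to zero, as one sees by rounding stopping times upward and using bounded convergence. Thus (a)–(e) hold in continuous time.

For $t<T$ we have $\Delta^n_\gamma>0$, since an optimal policy for $n-1$ calls is strictly improved by one more call exercised at $T$. The exercise region is therefore the set where $(\Delta^n_\gamma+K_t)/y=1$. This ratio is at least one and nonincreasing, so the region is a half-line or empty. By (a) and (d), the regions grow with $n$ and with $\gamma$. The successive exercise times are their first entry times, and the last assertion follows. ∎

Property (e) is the key. It says that the more risk-averse holder values her next call under a law that puts more weight on low prices. Regime switching introduces a second source of uncertainty, for which there is no such order.

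## IV. DEEP IN-THE-MONEY CALLS

Our examples are perturbations of simpler models in which the payoff has additive increments. An *additive model* consists of $K,r,T$, drifts $b_i\in\mathbb R$, volatilities $\varsigma_i\ge0$, and transition rates $\ell_{ij}\ge0$ for a chain $\bar\xi$. We require that

$$\varsigma_1=0,\qquad \ell_{j1}=0\ \ (j\ne1),\qquad c(t):=-b_1-rK_t\ge0 .$$

Its payoff process and values are

$$dG_t=(b(\bar\xi_t)+rK_t)\,dt+\varsigma(\bar\xi_t)\,dB_t,\qquad u^n_i(t)=\inf_{\tau_1,\dots,\tau_n}\mathbb E_{t,i}\,e^{-\gamma\sum_k(G_{\tau_k}-G_t)} .$$

Thus $1=u^0_i\ge u^1_i\ge\cdots$. In regime 1, each call loses value at the rate $c(t)$ while the holder waits for a switch.

### A. Values in the Additive Model

Put $\ell=\sum_{j\ne1}\ell_{1j}$ and $f^n=\sum_{j\ne1}\ell_{1j}u^n_j$. Conditioning on the first switch gives

$$u^n_1(t)=\inf_k\Big\{\int_t^T\pi_k(s)f^{k(s)}(s)\,ds+\pi_k(T)\Big\},\qquad\pi_k(s)=\exp\int_t^s(\gamma kc-\ell),\tag{6}$$

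where the infimum is over nonincreasing schedules $k:[t,T]\to\{0,\dots,n\}$. Before the switch, $B$ can only randomize the schedule, which does not lower the infimum. In particular,

$$e^{-\ell T}\le u^n_1\le1.\tag{7}$$

If regime $i$ is absorbing and $\varsigma_i=1$, then

$$u^n_i(t)=\exp\Big(-\int_t^T\max_{0\le k\le n}\phi_s(k\gamma)\,ds\Big),\qquad\phi_s(z)=(b_i+rK_s)z-\frac{z^2}2 .\tag{8}$$

Indeed, if $k_s$ calls are held at time $s$, then $\exp(-\gamma\int k_s\,dG_s)$ equals $\exp(-\int\phi_s(k_s\gamma)\,ds)$ times an exponential martingale of mean one. This gives the lower bound in (8). The smallest maximizer $k$ is nonincreasing in $s$, so it defines a schedule that attains the bound.

### B. Passage to the Regime-Switching Market

For $\varepsilon>0$, let $\mathcal M_\varepsilon$ be the market of Section II with

$$\mu_i=\rho_i=0,\quad\sigma_i=1,\quad\nu_i=\varepsilon b_i,\quad\eta_i=\varepsilon(\varsigma_i+\varepsilon),\quad a_{ij}=\ell_{ij}+\varepsilon\ \ (i\ne j).$$

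Its chain is irreducible and its volatilities are positive. The *initial state* is $(t,y,i)=(0,1/\varepsilon,1)$. Define the path $y_\varepsilon(t)=e^{\varepsilon b_1t}/\varepsilon$ and the tube

$$\mathcal O(t_1)=\{(t,y):0\le t\le t_1,\ |y-y_\varepsilon(t)|\le1\}.$$

Exercise is described by an equality, so convergence of values alone cannot establish it. We also use the net gain from keeping the $n$th call,

$$D^n(t)=f^{n-1}(t)-f^n(t)-\gamma c(t)u_1^{n-1}(t).$$

**Lemma 5:** *Fix an additive model, $\gamma>0$ and $n\ge1$.*

*(i) If $u^n_1<u^{n-1}_1$ on $[0,t_1]$, where $0\le t_1<T$, then $\Delta^n_\gamma(\cdot,\cdot,1)>g$ on $\mathcal O(t_1)$ for all small $\varepsilon$. A sufficient condition for $u^n_1(t)<u^{n-1}_1(t)$ at $t<T$ is*

$$f^{n-1}(t)-f^n(t)>n\gamma c(t).\tag{9}$$

*(ii) Let $\Lambda=\max_t(n\gamma c(t)-\ell)^+$. Suppose that, for some $\delta>0$ and $t_1\in(0,T]$,*

$$D^n<-\delta\ \text{ on }[0,t_1],\qquad e^{\Lambda t_1}(u^{n-1}_1-u^n_1)(t_1)<\delta t_1 .\tag{10}$$

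*Then $\Delta^n_\gamma=g$ at the initial state for all small $\varepsilon$.*

*Proof:* In $\mathcal M_\varepsilon$, put

$$\hat u^n=e^{n\gamma g}w^n=\inf_{\tau_1,\dots,\tau_n}\mathbb E_{t,y,i}\,e^{-\gamma\sum_k(g_{\tau_k}-g(t,y))}.\tag{11}$$

Then $0<\hat u^n\le\hat u^{n-1}\le1$, and $\Delta^n_\gamma=g$ exactly when $\hat u^n=\hat u^{n-1}$.

*Step 1: convergence.* We claim that, uniformly on $\mathcal O(T)\times E$ as $\varepsilon\to0$,

$$\hat u^n(t,y,i)\to u^n_i(t),\qquad|\partial_y\hat u^n|=O(1).\tag{12}$$

On the tube, $\varepsilon y\to1$ uniformly and $g=y-K_t$. Let $L_s=\log(Y_s/y)$ and $L^*=\sup_{t\le s\le T}|L_s|$. We have

$$\frac{L_s}{\varepsilon}=\int_t^s\Big(b(\xi)-\frac\varepsilon2(\varsigma(\xi)+\varepsilon)^2\Big)du+\int_t^s(\varsigma(\xi)+\varepsilon)\,dB,$$

so $yL^*$ has uniformly Gaussian tails.

Construct $\bar\xi$ from independent Poisson clocks of rates $\ell_{ij}$, and construct $\xi$ from the same clocks together with extra clocks of rate $\varepsilon$. Both chains are Markov in the joint filtration, so the stopping values are unchanged. The chains agree on $[t,T]$ with probability at least $1-m^2\varepsilon T$. Since $Y_s-y=yL_s+O(y(L^*)^2e^{L^*})$, it follows that

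$$\sup_{t\le s\le T}\big|(g_s-g(t,y))-(G_s-G_t)\big|\to0$$

in probability, uniformly in the starting point.

Also, $g(t,y)-g_s\le(y-Y_s)^+\le yL^*$. The integrands in (11) are thus dominated by the uniformly integrable variables $e^{n\gamma yL^*}$, and those defining $u^n_i$ are dominated similarly. The expectations converge uniformly over stopping times, which proves the first claim. In particular, $u^n_i$ is continuous.

For stopping times that are fixed as functions of the noise, the $y$-derivative of the integrand in (11) is bounded by $n\gamma(1+e^{L^*})e^{n\gamma yL^*}$. This has uniformly bounded expectation, which gives the Lipschitz bound in (12).

*Step 2: proof of (i).* The first assertion follows from (12). For the second, split the schedules in (6) at $t+h$. Since $c\ge0$ and $f^k$ is nonincreasing in $k$,

$$u^{n-1}_1(t)\ge hf^{n-1}(t)+e^{-\ell h}u^{n-1}_1(t+h)+o(h).$$

Keeping $n$ calls until $t+h$ and then exercising one gives

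$$u^n_1(t)\le hf^n(t)+e^{-\ell h}\big(1+hn\gamma c(t)\big)u^{n-1}_1(t+h)+o(h).$$

Subtract, and use $u^{n-1}_1\le1$ and (9).

*Step 3: proof of (ii).* We work in regime 1. Put $\hat c=-\nu_1y-rK_t$, $\hat\ell=\sum_{j\ne1}a_{1j}$ and $\hat f^k=\sum_{j\ne1}a_{1j}\hat u^k(\cdot,\cdot,j)$. On the tube these converge uniformly to $c$, $\ell$ and $f^k$. Substituting $w^k=e^{-k\gamma g}\hat u^k$ turns (3) into $\mathcal G_k\hat u^k+\hat f^k=0$, where

$$\mathcal G_k\varphi=\varphi_t+\nu_1y\varphi_y+\tfrac12\eta_1^2y^2(\varphi_{yy}-2k\gamma\varphi_y+k^2\gamma^2\varphi)+(k\gamma\hat c-\hat\ell)\varphi .$$

Here $\eta_1^2y^2=O(\varepsilon^2)$. Let

$$v=\hat u^{n-1}-\hat u^n,\qquad\psi=e^{\Lambda T}(y-y_\varepsilon(t))^2+\delta t .$$

Since $\psi$ vanishes at the initial state, it suffices to show that $e^{\Lambda t}v\le\psi$ on $\mathcal O(t_1)$.

Suppose instead that $e^{\Lambda t}v-\psi$ has a positive maximum $M$. It is not attained where $|y-y_\varepsilon|=1$, because $v\le1$. For small $\varepsilon$, it is not attained at $t=t_1$, by (10) and (12).

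At the maximum point $v>0$, so $\hat u^n$ is $C^{1,2}$ nearby and $\mathcal G_n\hat u^n+\hat f^n=0$. The function $\varphi=\hat u^n+e^{-\Lambda t}(\psi+M)$ touches $\hat u^{n-1}$ from above there. The submartingale property of $w^{n-1}$ and Itô's formula therefore give $\mathcal G_{n-1}\varphi+\hat f^{n-1}\ge0$ at that point. Only later times are involved, so this also holds if $t=0$.

Subtract the two relations. The second derivatives of $\hat u^n$ cancel, and its first derivative in $y$ is bounded by (12). We obtain

$$0\le e^{-\Lambda t}(\psi_t+\nu_1y\psi_y)+(n\gamma\hat c-\hat\ell-\Lambda)v+\hat f^{n-1}-\hat f^n-\gamma\hat c\,\hat u^{n-1}+O(\varepsilon^2).$$

Now $\psi_t+\nu_1y\psi_y=\delta+2\nu_1e^{\Lambda T}(y-y_\varepsilon)^2=\delta+O(\varepsilon)$. Hence $0\le\delta+\max_{[0,t_1]}D^n+o(1)$, which contradicts (10) for small $\varepsilon$. ∎

In each application below, we fix the additive model first. We then choose one $\varepsilon$ that works for the finitely many pairs $(\gamma,n)$ involved.

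## V. REVERSAL OF THE EXERCISE ORDER

### A. Two Regimes

**Theorem 6:** *Let $N\ge2$ and $q>0$, and let $\Gamma\subset(0,\infty)$ be finite. There are a two-regime market with $r>0$, a call and an initial state such that, for every $\gamma\in\Gamma$,*

$$R(\gamma)=\begin{cases}q/\gamma&\text{if }q/\gamma\in\{1,\dots,N-1\},\\ N&\text{otherwise.}\end{cases}$$

*In particular, for any $\gamma_1<\gamma_2$, the choice $q=\gamma_1$ and $\Gamma=\{\gamma_1,\gamma_2\}$ gives $R(\gamma_1)=1$ and $R(\gamma_2)=N$.*

*Proof:* Let $d$ be the smallest nonzero value of $|q-k\gamma|$ over $\gamma\in\Gamma$ and $0\le k<N$. Put $K=eN\max\Gamma$ and $t_0=\log(2K/\min\Gamma)$. For large $T$, consider the additive model with

$$r=1,\quad b_2=q,\quad\varsigma_2=1,\quad\ell_{12}=1/T,\quad b_1=-K-\kappa,\quad\kappa=e^{-T(q^2/2-d^2/4)} .$$

Then $c(t)=\kappa+K(1-e^{-t})$, and $u^n_1\ge1/e$ by (7). The values $u^n_2$ are given by (8), where

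$$\phi_s(z)=\tfrac12q^2-\tfrac12(z-q)^2+Ke^{-s}z,$$

$$\phi_s(k\gamma)-\phi_s((k-1)\gamma)=\gamma\big(q+Ke^{-s}-(k-\tfrac12)\gamma\big).\tag{13}$$

Fix $\gamma\in\Gamma$ and $1\le n\le N$. We show that $\Delta^n_\gamma=g$ at the initial state exactly when $q/\gamma\in\{1,\dots,n-1\}$. The theorem then follows from Definition 1.

Suppose first that $q/\gamma\in\{1,\dots,n-1\}$. For $s\ge t_0$, the increment (13) with $k=n$ is nonpositive, so $u^n_2=u^{n-1}_2$ on $[t_0,T]$. For $t\le t_0$, the choice $k=q/\gamma$ in (8) gives $u^{n-1}_2(t)\le e^{-(T-t_0)q^2/2}$. Thus, on all of $[0,T]$,

$$D^n\le T^{-1}e^{-(T-t_0)q^2/2}-\gamma\kappa/e .$$

The right side is negative for large $T$. Lemma 5(ii) applies with $t_1=T$, because $u^n_1(T)=u^{n-1}_1(T)=1$.

Suppose next that $q/\gamma\notin\{1,\dots,n-1\}$. Then $|k\gamma-q|\ge d$ for $0\le k\le n-1$, and so

$$u^{n-1}_2(0)\ge e^{-N\gamma K-T(q^2-d^2)/2}.$$

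For $s\le1$ and $k\le N$, the increment (13) is at least $\gamma^2/2$. Hence $u^n_2(0)\le e^{-\gamma^2/2}u^{n-1}_2(0)$, and

$$f^{n-1}(0)-f^n(0)\ge(1-e^{-\gamma^2/2})\,e^{-N\gamma K}\,T^{-1}e^{Td^2/4}\,\kappa .$$

For large $T$ this exceeds $n\gamma\kappa=n\gamma c(0)$. Lemma 5(i) applies with $t_1=0$. ∎

The example has a financial interpretation. Regime 2 offers a long investment whose ideal size is $q/\gamma$ calls. A holder who can attain this size exactly does so well in regime 2 that her marginal utility there is very small. An extra call earns some interest on the strike if the switch comes early, and loses value otherwise. She does not find this worthwhile. A holder who misses the ideal size has a much larger marginal utility in regime 2, and keeps every call.

### B. A Reversal That Persists

From now on $r=0$. For $\vartheta>0$, a *$\vartheta$-branch* of an additive model consists of two regimes:

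- The *gamble* is absorbing, with $b=\vartheta/2$ and $\varsigma=1$.
- The *rise* has $b=1$ and $\varsigma=0$, and switches to the gamble at rate one.

Let $\zeta$ be exponential with mean one, and let $h=T-t$. It is optimal to keep all calls during the rise, so

$$u^n_{\rm rise}(t)=\mathbb E\big\{e^{-n\gamma(\zeta\wedge h)}u^n_{\rm gamble}(t+\zeta\wedge h)\big\}.$$

In the gamble, (8) applies with $\phi(z)=z(\vartheta-z)/2$. For $n\ge1$ we obtain

$$u^n_{\rm gamble}=1,\qquad u^n_{\rm rise}=\mathbb E\,e^{-n\gamma(\zeta\wedge h)}\qquad\text{if }\gamma\ge\vartheta,\tag{14}$$

$$u^n_{\rm gamble}\le e^{-\lambda h},\qquad u^n_{\rm rise}\le e^{-\lambda h}\qquad\text{if }\gamma<\vartheta,\tag{15}$$

where $\lambda=\min\{\gamma,\gamma(\vartheta-\gamma)/2\}$.

**Theorem 7:** *Let $N\ge2$, $0<\gamma_1<\gamma_2$ and $\alpha\in(0,1)$. There are a three-regime market with $r=0$, a call and an initial state with the following property. The holder with risk aversion $\gamma_1$ exercises $N-1$ calls at time zero. With probability at least $1-\alpha$, the holder with risk aversion $\gamma_2$ exercises no call before $(1-\alpha)T$.*

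*Proof:* Put

$$\kappa_0=\mathbb E\big\{e^{-(N-1)\gamma_2\zeta}(1-e^{-\gamma_2\zeta})\mathbf 1_{\{\zeta\le1\}}\big\}\in(0,1),\qquad\kappa=\frac{\kappa_0}{2N\gamma_2}.$$

Let regime 1 switch at rate $\ell=\alpha/T$ to the rise of a $\gamma_2$-branch, and let $c=-b_1=\kappa\ell$. Then $N\gamma_2c<\ell$, so $\Lambda=0$ and $\pi_k\le1$ for both holders.

Take $\gamma=\gamma_1$ and $2\le n\le N$. By (7) and (15), for large $T$ we have on $[0,T/2]$

$$D^n\le\ell\big(e^{-\lambda T/2}-\gamma_1\kappa/e\big)<-\delta,\qquad\delta=\gamma_1\kappa\ell/3 .$$

Replacing a schedule $k$ by $k\wedge1$ in (6) shows that

$$u^{n-1}_1-u^n_1\le u^1_1-u^n_1\le\int_0^Tf^1(s)\,ds\le\ell/\lambda .$$

This tends to zero as $T\to\infty$, whereas $\delta T/2=\gamma_1\kappa\alpha/6$ is fixed. Lemma 5(ii) with $t_1=T/2$ gives $R(\gamma_1)\le1$.

Take $\gamma=\gamma_2$. By (14), $f^{N-1}-f^N\ge\kappa_0\ell>N\gamma_2c$ on $[0,T-1]$. By Lemma 5(i), this holder exercises nothing while the regime is 1 and $(t,Y_t)\in\mathcal O(T-1)$. In particular, Proposition 2 gives $R(\gamma_1)=1$.

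Before the first switch, $Y_t=y_\varepsilon(t)\exp(\varepsilon^2B_t-\varepsilon^4t/2)$. The probability that no switch occurs and that the path stays in the tube up to $T$ therefore tends to $e^{-\alpha}>1-\alpha$ as $\varepsilon\to0$. Taking $T\ge1/\alpha$ completes the proof. ∎

## VI. THE ATTAINABLE RETENTION PROFILES

We now show that Proposition 2 is the only restriction on the retentions of finitely many holders that is valid throughout the model.

### A. Dependence on Risk Aversion

**Theorem 8:** *Let $0<\gamma_1<\dots<\gamma_I$ and $k_1,\dots,k_I\in\{0,\dots,N\}$. The following are equivalent.*

*(i) There are a regime-switching market, a call and a state at which $R(\gamma_j)=k_j$ for all $j$.*

*(ii) For every $j<I$, $k_j=0$ implies $k_{j+1}=0$.*

*In (i), one can take $r=0$ and at most $2I+2$ regimes.*

*Proof:* Proposition 2 shows that (i) implies (ii). Assume (ii), and let $J$ be the number of nonzero entries. If $J=I$, append any $\gamma_{J+1}>\gamma_J$ with $k_{J+1}=0$. By Proposition 2, it suffices to realize the first $J+1$ entries.

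*Step 1: construction.* Choose $c>0$ with $c(1+2N\gamma_{J+1})<1$. For $j\le J$, put

$$z_j=k_j\gamma_j,\qquad\omega_j=\frac{1-c(1+2z_j)}{c(1+z_j)^2}>0 .$$

Let $\alpha_0=\beta_0=0$. Choose positive numbers $\beta_1<\dots<\beta_J$ that grow so quickly that $\alpha_j=\omega_j\beta_j$ also increases. After multiplying them by a small constant, we have $\alpha_J+\beta_J<1$ and $\beta_J<c$. Set $\beta_{J+1}=\beta_J$ and $\alpha_{J+1}=1-\beta_J$.

The additive model has $b_1=-c$ and a $\gamma_j$-branch for each $j\le J+1$. Regime 1 switches to the gamble of this branch at rate $\alpha_j-\alpha_{j-1}$, and to its rise at rate $\beta_j-\beta_{j-1}$. Then $\ell=1$ and $\Lambda=0$. The last rise is never entered and can be omitted, which leaves $2J+2$ regimes.

*Step 2: values for a long horizon.* Fix $\gamma=\gamma_j$, and define on $[0,1/c)$

$$h_j(z)=\alpha_j+\frac{\beta_j}{1+z},\qquad F_j(z)=\frac{h_j(z)}{1-cz}.$$

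By (14) and (15), for $k\ge1$ we have $f^k(t)\ge h_j(k\gamma)$, and $f^k(t)\to h_j(k\gamma)$ as $T-t\to\infty$. We claim that, for $n\le N$,

$$u^n_1(t)\to U^n:=\min\{1,F_j(\gamma),\dots,F_j(n\gamma)\}\qquad\text{as }T-t\to\infty.\tag{16}$$

Constant schedules in (6) give the upper bound. For the lower bound, note that $f^k\ge U^n(1-k\gamma c)$ for $0\le k\le n$. Every schedule therefore has value at least

$$U^n\Big\{\int_t^T(1-k(s)\gamma c)\,\pi_k(s)\,ds+\pi_k(T)\Big\}=U^n .$$

*Step 3: the holders $j\le J$.* The derivative $F_j'(z)$ has the sign of

$$c\,\omega_j(1+z)^2+c(1+2z)-1,$$

which increases strictly and vanishes at $z_j$. Also $F_j(0)<1$. Hence $U^n=F_j((n\wedge k_j)\gamma)$ for $n\ge1$, and $U^{k_j}<U^{k_j-1}$. For large $T$, Lemma 5(i) gives $\Delta^{k_j}_\gamma>g$ at the initial state.

Now let $k_j<n\le N$. Uniformly on $[0,T/2]$, the function $D^n$ converges as $T\to\infty$ to

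$$h_j((n-1)\gamma)-h_j(n\gamma)-\gamma cF_j(z_j)<-\gamma\big(h_j'(z_j)+cF_j(z_j)\big)=0 .$$

The inequality uses the strict convexity of $h_j$, and the equality is $F_j'(z_j)=0$. Thus $D^n<-\delta$ on $[0,T/2]$ for all large $T$, with $\delta>0$ independent of $T$. Once $\delta T/2>1$, Lemma 5(ii) gives $\Delta^n_\gamma=g$ at the initial state. Therefore $R(\gamma_j)=k_j$.

*Step 4: the holder $J+1$.* Here $h_{J+1}(z)=1-\beta_Jz/(1+z)\ge1-cz$, so $U^n=1$ for all $n\le N$. Also $h_{J+1}(0)=1=f^0$. The limit of $D^n$ is thus at most $\gamma(\beta_J-c)<0$ for $1\le n\le N$. As in Step 3, Lemma 5(ii) gives $R(\gamma_{J+1})=0$. ∎

The analysis in [1] assumes a smooth bounded payoff, although its numerical examples use calls. The constructions in Theorems 6–8 also work under that assumption. In $\mathcal M_\varepsilon$, replace $(\cdot)^+$ by a smooth, nonnegative, nondecreasing, 1-Lipschitz function that equals the identity on $[1,2/\varepsilon]$ and is eventually constant. The payoff is unchanged near the tube, and every estimate in Lemma 5 remains valid.

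### B. Dependence on the Underlying Price

For a single call, the in-the-money exercise region is a half-line or empty in every regime of every market. Indeed, for $x>1$ we have $(xY_\tau-K_\tau)^+\le xg_\tau+(x-1)K_t$, and hence

$$p^1_\gamma(t,xy,i)\le x\,p^1_{x\gamma}(t,y,i)+(x-1)K_t\le x\,p^1_\gamma(t,y,i)+(x-1)K_t .$$

So exercise at $y\ge K_t$ implies exercise at $xy$. This fails as soon as there are two calls.

**Corollary 9:** *Let $\gamma>0$, $0<x_1<\dots<x_I$ and $k_1,\dots,k_I\in\{1,\dots,N\}$. There are a market with at most $2I+2$ regimes, a call and $y_0>0$ such that $R(\gamma)=k_j$ at the state $(0,x_jy_0,1)$ for every $j$. In particular, for each $N\ge2$, the number of connected components of $\{y:\Delta^N_\gamma(0,y,1)=g(0,y)\}$ is unbounded over regime-switching markets.*

*Proof:* Use the construction of Theorem 8 with $\gamma_j=x_j\gamma$, and put $y_0=1/\varepsilon$. We have

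$$\gamma(x_jY-K)^+=\gamma_j(Y-K/x_j)^+ .$$

The retention with data $(\gamma,x_jy_0,K)$ therefore equals the retention with data $(\gamma_j,y_0,K/x_j)$. Since $r=0$, the additive model does not depend on the strike. Lemma 5 thus applies to all the strikes $K/x_j$ in the same market $\mathcal M_\varepsilon$, for small $\varepsilon$. For the last assertion, let $k_j$ alternate between $1$ and $N$. ∎

## REFERENCES

[1] T. Leung, "A Markov-modulated stochastic control problem with optimal multiple stopping with application to finance," in *Proc. 49th IEEE Conference on Decision and Control*, 2010.

[2] T. Leung and R. Sircar, "Accounting for risk aversion, vesting, job termination risk and multiple exercises in valuation of employee stock options," *Mathematical Finance*, vol. 19, pp. 99–128, 2009.

[3] X. Chen, Q. Song, F. Yi, and G. Yin, "Indifference pricing of American option underlying illiquid stock under exponential forward performance," arXiv:1201.0075.

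[4] J. N. Carpenter, R. Stanton, and N. Wallace, "Optimal exercise of executive stock options and implications for firm cost," *Journal of Financial Economics*, vol. 98, pp. 315–337, 2010.

[5] N. Bäuerle and A. Popp, "Risk-sensitive stopping problems for continuous-time Markov chains," arXiv:1610.05922.

[6] M. R. Grasselli, "Nonlinearity, correlation and the valuation of employee stock options," arXiv:math/0511234.

[7] M. Grasselli and V. Henderson, "Risk aversion and block exercise of executive stock options," *Journal of Economic Dynamics and Control*, vol. 33, pp. 109–127, 2009.

[8] L. C. G. Rogers and J. Scheinkman, "Optimal exercise of executive stock options," *Finance and Stochastics*, vol. 11, 2007.

[9] V. Henderson and D. Hobson, "Optimal liquidation of derivative portfolios," *Mathematical Finance*, vol. 21, 2011.

[10] V. Henderson, J. Sun, and A. E. Whalley, "Portfolios of American options under general preferences: Results and counterexamples," *Mathematical Finance*, vol. 24, 2014.

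[11] R. Kihlstrom, D. Romer, and S. Williams, "Risk aversion with random initial wealth," *Econometrica*, vol. 49, 1981.

[12] C. Gollier, J. Lindsey, and R. J. Zeckhauser, "Investment flexibility and the acceptance of risk," *Journal of Economic Theory*, vol. 76, pp. 219–241, 1997.

[13] G. Peskir and A. Shiryaev, *Optimal Stopping and Free-Boundary Problems*. Birkhäuser, 2006.

[14] A. Friedman, *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

[15] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 34, pp. 335–343, 1973.
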